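# Worst-case identification time of trust region algorithms using inexact projections, for convex objectives and isotropic quadratic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould, Sartenaer and Toint proved that their trust region algorithms, which use general norms and inexact projections, identify the active constraints at nondegenerate solutions after finitely many iterations. The worst-case order of this number, uniformly in the dimension, is determined here for convex objectives with an $L$-Lipschitz gradient and a bounded level set, when gradients are exact and the model Hessian is $LI$. The order is $\delta^{-2/(1+\mu)}$, where $\delta$ is a nondegeneracy margin and $\mu\in(0,1)$ is an explicit function of the projection accuracy, the distortion of the norms and the sufficient decrease constants. The lower bound uses one bound constraint and $O(\log^2(1/\delta))$ variables. In the same setting, the criticality of the $k$th iterate has exact worst-case order $k^{-(1+\mu)/2}$. Inexactness thus changes the exponents of the bounds $O(1/\delta)$ and $O(1/k)$ that hold for the projected gradient method.

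**Keywords:** trust region methods, inexact projections, active set identification, lower bounds.

## 1 Introduction

Gradient projection methods find the constraints that are active at a nondegenerate solution in finite time (see [4]). Conn, Gould, Sartenaer and Toint [7] showed that an exact projection is not needed for this. It is enough to obtain a fixed fraction of the best linearized decrease in a ball, subject to the constraints active at the computed point, and the norm may change at every iteration. Their two main results state that a criticality measure tends to zero [7, Theorem 17] and that the correct active set is eventually kept [7, Theorem 35]. Neither gives a rate.

Bounds on the identification time have since been obtained for several methods with exact subproblems (see [3], [15] and [18]). For the projected gradient method with stepsize $1/L$ on a convex problem, the step length is nonincreasing and is $O(1/k)$ [1, Chapter 10]. This gives identification in $O(1/\delta)$ iterations, where $\delta$ is the nondegeneracy margin defined in Section 4.

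Subproblems solved to a fixed relative accuracy were studied in [2] and [10], and their identification properties in [9]. Methods based on linear subproblems in a ball have recently been revisited in [16] and [17], and relative gradient errors are treated in [6], [8] and [20]. In the sublinear bounds of this type known to us, which concern the objective value or the best iterate, a fixed accuracy affects only the constants. Identification is different, because it is a statement about every late iterate.

This paper determines how far the two results of [7] can be quantified for smooth convex objectives and models with Hessian $LI$. With $\mu$ given by (2.8) below, the conclusions are as follows.

- For every admissible choice of the algorithmic constants, a run can keep the correct active set during $c\,\delta^{-2/(1+\mu)}$ iterations and then lose it (Theorem 12). Inexact projections alone suffice to make the exponent larger than one (Corollary 13).
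- No run has a wrong active set after $O(\delta^{-2/(1+\mu)})$ iterations, even with nonlinear constraints. Only $O(1/\delta)$ iterates have a wrong active set at all (Theorem 9).
- The criticality of the $k$th iterate is $O(k^{-(1+\mu)/2})$, and this order is attained (Theorems 6 and 12).
- For unconstrained gradient descent with stepsize $1/L$ and relative gradient error $\tau<1$, the exact worst-case order of the last gradient norm is $k^{-(1+\sqrt{1-\tau^2})/2}$ (Corollary 14).

We know of no earlier lower bound of this kind. The upper bounds also improve on $O(\delta^{-2})$ and $O(k^{-1/2})$, which are what the known $O(1/k)$ rate for the objective yields.

Section 2 describes the problem and the algorithm. Sections 3 and 4 contain the upper bounds, and Section 5 the examples that attain them. Extensions and limitations are discussed in Section 6.

## 2 The problem and the algorithm

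### 2.1 The problem

We minimize $f$ over a non-empty closed convex set $X\subseteq\mathbf R^n$, starting from $x_0\in X$. The Euclidean norm is written $|\cdot|$, the Euclidean projection $P_X$, and the normal cone $N(x)$. We let $f_*$ be the optimal value and $\mathcal L=\{x\in X\mid f(x)\le f(x_0)\}$.

**AS.A** The function $f$ is convex on $\mathbf R^n$, and $\nabla f$ is Lipschitz continuous with constant $L$.

**AS.B** The set $\mathcal L$ has diameter at most $D$, and $f(x_0)-f_*\le LD^2$.

Our assumptions carry letters to distinguish them from the numbered ones of [7]. Iteration $k$ uses the gradient $g_k=\nabla f(x_k)$, a norm $\|\cdot\|_{(k)}$ and a model $m_k$.

**AS.C** There is a $\sigma\ge1$ such that $|d|/\sigma\le\|d\|_{(k)}\le|d|$ for all $d$ and $k$.

**AS.D** The model is $m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\frac L2|s|^2$.

As in [7], we set
$$\alpha_k(t)=\max\{-\langle g_k,d\rangle\mid x_k+d\in X,\ \|d\|_{(k)}\le t\}. \tag{2.1}$$

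### 2.2 The algorithm

Under (AS.A) and (AS.D) the model overestimates $f$. Every iteration of Algorithm 1 of [7] is then successful and the radius never decreases, so that this algorithm takes the following form. Its constants satisfy $0<\mu_1<\mu_2<1$, $\mu_3,\mu_4,\nu_4\in(0,1]$, $0<\nu_3<\nu_2\le\nu_1$ and $\gamma_3>1$.

**Algorithm 1**

**Step 0.** Choose $\Delta_0>0$ and set $k=0$.

**Step 1: Generalized Cauchy Point.** Stop if $\alpha_k(1)=0$. Otherwise choose $x_k^C=x_k+s_k^C\in X$ and $t_k>0$, with $\|s_k^C\|_{(k)}\le\min[t_k,\nu_2\Delta_k]$, such that
$$-\langle g_k,s_k^C\rangle\ge\mu_3\alpha_k(t_k), \tag{2.2}$$
$$\lambda_k\stackrel{\rm def}{=}\frac{m_k(x_k)-m_k(x_k^C)}{-\langle g_k,s_k^C\rangle}\ge\mu_1, \tag{2.3}$$
and
$$t_k\ge\min[\nu_3\Delta_k,\nu_4]\quad\text{or}\quad\lambda_k\le\mu_2. \tag{2.4}$$

**Step 2: the step.** Choose $x_{k+1}=x_k+s_k\in X$, with $\|s_k\|_{(k)}\le\nu_1\Delta_k$, such that
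$$\zeta_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_{k+1})\ge\mu_4[m_k(x_k)-m_k(x_k^C)]. \tag{2.5}$$

**Step 3.** Choose $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$, increase $k$ by one and return to Step 1.

If the algorithm stops, $x_k$ is a solution, and we repeat it indefinitely. We measure criticality by
$$\phi_k=m_k(x_k)-\min_{x\in X}m_k(x)\quad\text{and}\quad\chi_k=\sqrt{2L\phi_k}. \tag{2.6}$$
Note that $\chi_k=|g_k|$ when $X=\mathbf R^n$. Finally, we define
$$\bar t=\min[\nu_3\Delta_0,\nu_4] \tag{2.7}$$
and the *effective accuracy*
$$\mu=\frac{2\mu_3}{\sigma}\sqrt{\mu_4\min[\mu_1(1-\mu_1),\ \mu_2(1-\mu_2)]}\ \in(0,1). \tag{2.8}$$

## 3 The criticality of the last iterate

Dividing $f$ by $L$ does not change the admissible runs. We therefore take $L=1$ in Sections 3 and 4, except in the statements of (AS.F) and of Theorems 6 and 9. We write $f_k=f(x_k)$ and $G_k=f_k-f_*$.

### 3.1 Two auxiliary points

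Let $Y(x)=x-\nabla f(x)$. The first lemma restates standard facts.

**Lemma 1** *Assume (AS.A). Then $Y$ is nonexpansive, and*
$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12|s|^2-\tfrac12|Y(x+s)-Y(x)|^2. \tag{3.1}$$

**Proof.** Let $b=\nabla f(x+s)-\nabla f(x)$. By [13, Theorem 2.1.5],
$$f(x)\ge f(x+s)-\langle\nabla f(x+s),s\rangle+\tfrac12|b|^2\quad\text{and}\quad\langle b,s\rangle\ge|b|^2.$$
The first inequality is (3.1), and the second gives $|s-b|\le|s|$. □

The minimizer of $m_k$ on $X$ is $z_k=P_X(Y(x_k))$, and we put $p_k=z_k-x_k$. By strong convexity,
$$m_k(w)\ge f_k-\phi_k+\tfrac12|w-z_k|^2\quad\text{for all }w\in X. \tag{3.2}$$
We also use the Moreau envelope [12]
$$\psi(z)=\min_{w\in X}\big[f(w)+\tfrac12|w-z|^2\big].$$
It is convex and differentiable. If $w_k$ attains the minimum for $z=z_k$, then
$$q_k\stackrel{\rm def}{=}\nabla\psi(z_k)=z_k-w_k\in\nabla f(w_k)+N(w_k). \tag{3.3}$$
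We set $\psi_k=\psi(z_k)$ and $\epsilon_k=f_k-\psi_k$. The points $z_k$ and $w_k$ serve only in the analysis.

**Lemma 2** *Assume (AS.A) and (AS.D), and let $x_k\in X$. Then*

1. $|q_k|^2\le|p_k|^2\le2\phi_k$,
2. $\phi_k\le\epsilon_k\le\min[3\phi_k,G_k]$,
3. $-\langle g_k,w_k-x_k\rangle\ge|q_k|(|p_k|+|q_k|)$.

**Proof.** Taking $w=x_k$ in (3.2) gives $|p_k|^2\le2\phi_k$. The vector $v=Y(x_k)-Y(z_k)$ belongs to $\nabla f(z_k)+N(z_k)$. Monotonicity of $\nabla f+N$ and (3.3) give $\langle v-q_k,q_k\rangle\ge0$. Hence $|q_k|\le|v|\le|p_k|$, which proves the first statement.

We have $f_*\le\psi_k\le f(z_k)\le f_k-\phi_k$. For $w\in X$, convexity and (3.2) give
$$f(w)+\tfrac12|w-z_k|^2\ge f_k-\phi_k+|w-z_k|^2-\tfrac12|w-x_k|^2\ge f_k-\phi_k-|p_k|^2.$$
The second statement follows.

Finally, (3.1) gives $f_k-f(z_k)\ge\phi_k+\frac12|v|^2\ge|p_k||q_k|$, and (3.3) gives $f(z_k)-f(w_k)\ge|q_k|^2$. We add these inequalities and use $-\langle g_k,w_k-x_k\rangle\ge f_k-f(w_k)$. □

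### 3.2 The model decrease

The constant in the next estimate will become an exponent, so we compute it exactly.

**Lemma 3** *Assume (AS.C) and (AS.D). Suppose that $x_k+d\in X$, $|d|\le\ell$ and $-\langle g_k,d\rangle\ge\gamma\ell$, where $\gamma,\ell>0$. Then*
$$\zeta_k\ge\tfrac14\mu^2\gamma\min[2\gamma,\ell,\bar t]. \tag{3.4}$$

**Proof.** Let $Q=-\langle g_k,s_k^C\rangle$. Using multiples of $d$ in (2.1), we obtain from (2.2) that $Q\ge\mu_3\gamma\min[t_k,\ell]$. Moreover, $\zeta_k\ge\mu_4\lambda_kQ$.

If $t_k\ge\min[\ell,\bar t]$, then (3.4) follows from (2.3) and $\mu_1\mu_3\mu_4\ge\mu^2/4$.

Otherwise (2.3) and (2.4) give $\lambda_k\in[\mu_1,\mu_2]$, and $Q\ge\mu_3\gamma t_k\ge\mu_3\gamma|s_k^C|/\sigma$. Since $|s_k^C|^2=2(1-\lambda_k)Q$, squaring yields $Q\ge2(1-\lambda_k)(\mu_3\gamma/\sigma)^2$. The function $\lambda(1-\lambda)$ is concave, and therefore $\zeta_k\ge\frac12\mu^2\gamma^2$. □

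**Corollary 4** *Assume (AS.A)–(AS.D), and let $\theta=\frac14\mu^2\min[1,\bar t/D]$. Then $\zeta_k\ge\theta\phi_k$ for all $k$. Moreover, $\zeta_k\ge\frac12\mu^2|q_k|^2$ whenever $2|q_k|\le\bar t$.*

**Proof.** The claims are trivial when $p_k=0$ and $q_k=0$, respectively. For the first, apply Lemma 3 with $d=p_k$, $\ell=|p_k|$ and $\gamma=(\phi_k+\frac12\ell^2)/\ell$. Here $\gamma\ge\ell$, and $\ell\le D$ because $z_k\in\mathcal L$. For the second, take $d=w_k-x_k$, $\gamma=|q_k|$ and $\ell=|p_k|+|q_k|\ge2\gamma$, as Lemma 2 allows. □

### 3.3 How much criticality can be lost

With inexact projections, $\phi_k$ may increase. The following theorem limits the increase, however many iterations have elapsed. The splitting used in (3.10) is a discrete form of Buzano's extension [5] of the Cauchy–Schwarz inequality.

**Theorem 5** *Assume (AS.A) and (AS.D), and let $\mu,\theta\in(0,1]$ be arbitrary. Suppose that $f_*$ is finite and that a sequence in $X$ satisfies*
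$$\zeta_j\ge\max\big[\theta\phi_j,\ \tfrac12\mu^2|q_j|^2\big]\quad\text{for all }j\ge K. \tag{3.5}$$
*Then, for all $N\ge K$,*
$$\phi_N\le\frac{384}{\theta}\,\phi_K^{\mu}\,G_K^{1-\mu}. \tag{3.6}$$

**Proof.** By Lemma 2, it suffices to prove the bound for $\epsilon_N$. Its right-hand side does not depend on $N$, so we may assume that $\epsilon_N=\max_{K\le j\le N}\epsilon_j$. If $\epsilon_N\le4\epsilon_K$, the bound follows from $\epsilon_K\le3\phi_K$ and $\phi_K\le G_K$. We thus assume that $\epsilon_K<\epsilon_N/4$, and in particular that $N>K$.

We first construct a monotone quantity. Define
$$M_j=m_j(x_{j+1}),\qquad d_j=z_j-z_{j+1},\qquad V_j=\frac{M_j+\mu\psi_j}{1+\mu}-\psi_N.$$
Since $P_X$ is nonexpansive, (3.1) gives
$$M_j-f_{j+1}\ge\tfrac12|d_j|^2. \tag{3.7}$$
Thus $\{f_j\}$ is nonincreasing, and $M_j-M_{j+1}\ge\frac12|d_j|^2+\frac12\mu^2|q_{j+1}|^2$ by (3.5). Convexity gives $\psi_j-\psi_{j+1}\ge\langle q_{j+1},d_j\rangle$. Hence
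$$2(1+\mu)(V_j-V_{j+1})\ge|d_j+\mu q_{j+1}|^2. \tag{3.8}$$

Let $K\le j<N$. The choice of $N$ gives $\psi_j\ge\psi_N$, and (3.7) gives $M_j\ge f_N$. We also have $V_j\le f_j-\psi_N=\epsilon_j+\psi_j-\psi_N$. It follows that $V_j\le G_j$ and
$$\tfrac12\epsilon_N\le\tfrac12(M_j-f_N+\epsilon_N)\le V_j\le\epsilon_j+\langle q_j,z_j-z_N\rangle. \tag{3.9}$$

We next estimate $r_j=|z_j-z_N|$. Put $\beta=1+1/\mu$. For $K\le j<N-1$, we write $d_j=(d_j+\mu q_{j+1})-\mu q_{j+1}$. Then (3.8), (3.9) and the arithmetic-geometric mean inequality give
$$\begin{aligned}2\langle d_j,z_{j+1}-z_N\rangle&\le2r_{j+1}\sqrt{2(1+\mu)(V_j-V_{j+1})}-2\mu(V_{j+1}-\epsilon_{j+1})\\&\le\beta r_{j+1}^2\,\frac{V_j-V_{j+1}}{V_{j+1}}+2\epsilon_{j+1}.\end{aligned} \tag{3.10}$$
Let $S_j=|d_j|^2+2\epsilon_{j+1}$. Expanding $r_j^2$ and using Bernoulli's inequality, we obtain
$$r_j^2\le r_{j+1}^2(V_j/V_{j+1})^\beta+S_j.$$
Since $r_{N-1}^2\le S_{N-1}$, induction gives
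$$r_K^2V_K^{-\beta}\le\sum_{j=K}^{N-1}S_jV_j^{-\beta}. \tag{3.11}$$

To bound this sum, we add the inequalities (3.7) and find that
$$\sum_{i=j}^{N-1}\tfrac12|d_i|^2+\sum_{i=j+1}^{N-1}\zeta_i\le M_j-f_N.$$
Because $\epsilon_i\le3\zeta_i/\theta$, this and (3.9) imply
$$\sum_{i=j}^{N-1}S_i\le\frac6\theta(M_j-f_N+\epsilon_N)\le\frac{12}\theta V_j.$$
The $V_j$ are nonincreasing. The sum of the $S_j$ with $V_j\le v$ is therefore at most $12v/\theta$, and it is empty for $v<\epsilon_N/2$. Writing $V_j^{-\beta}=\beta\int_{V_j}^\infty v^{-\beta-1}dv$, we deduce from (3.11) that
$$r_K^2V_K^{-\beta}\le\frac{12\beta}\theta\int_{\epsilon_N/2}^\infty v^{-\beta}dv\le\frac{24}\theta\Big(\frac2{\epsilon_N}\Big)^{1/\mu}. \tag{3.12}$$

Finally, $\epsilon_K<V_K/2$, so (3.9) gives $V_K\le2|q_K|r_K$. Hence $V_K^2\le8\phi_Kr_K^2$. Substituting (3.12) yields
$$(\epsilon_N/2)^{1/\mu}\le\frac{192}\theta\,\phi_KV_K^{1/\mu-1}.$$
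We raise this to the power $\mu$ and use $V_K\le G_K$. □

We combine this result with the usual device of locating a good iterate in the second half of a run [14].

**Theorem 6** *Assume (AS.A)–(AS.D). There is a constant $c_1$, depending only on $\mu$ and $D/\bar t$, such that every run of Algorithm 1 satisfies, for all $k\ge1$,*
$$\chi_k\le c_1LD\,k^{-(1+\mu)/2}\quad\text{and}\quad\alpha_k(1)\le(\sigma+D)\chi_k. \tag{3.13}$$

**Proof.** Moving a fraction $G_k/D^2\le1$ of the way from $x_k$ to a solution shows that $\phi_k\ge G_k^2/(2D^2)$. Corollary 4 gives $G_{k+1}\le G_k-\theta\phi_k$. Thus $1/G_{k+1}\ge1/G_k+\theta/(2D^2)$ as long as the gaps are positive, and
$$G_k\le\frac{2D^2}{\theta k}. \tag{3.14}$$

Let $l=\lfloor k/2\rfloor$, and suppose that $l\ge16D^2/(\theta\bar t^{\,2})$. For $j\ge l$ we have $|q_j|^2\le2G_j\le\bar t^{\,2}/4$, so (3.5) holds by Corollary 4. Some $K\in[l,2l)$ satisfies $\phi_K\le G_l/(\theta l)\le2D^2/(\theta l)^2$. Theorem 5 then gives
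$$\phi_k\le\frac{768}\theta D^2(\theta l)^{-(1+\mu)}.$$
The remaining values of $k$ are covered by $\phi_k\le D^2$, after increasing $c_1$.

For the second bound, (3.2) with $w=x_k+d$ gives $-\langle g_k,d\rangle\le\phi_k+|p_k||d|$. Hence $\alpha_k(1)\le\phi_k+\sigma\chi_k\le(D+\sigma)\chi_k$. □

## 4 Identification of the correct active set

### 4.1 The assumptions

Let now $X$ be the intersection of finitely many convex sets $X_i=\{x\mid h_i(x)\ge0\}$, where each $h_i$ is continuously differentiable. We write $A(x)=\{i\mid h_i(x)=0\}$ and $X_J=\bigcap_{i\in J}X_i$, with $X_\emptyset=\mathbf R^n$. The next condition is (AS.6) and (AS.7) of [7], imposed from the first iteration.

**AS.E** For all $k$, condition (2.2) still holds when $X$ is replaced by $X_{A(x_k^C)}$ in (2.1), and $A(x_k^C)\subseteq A(x_{k+1})$.

We also need to quantify nondegeneracy.

**AS.F** There are an index set $A_*$ and a $\delta>0$ such that
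$$\varrho(x)\stackrel{\rm def}{=}L\big|P_{X_{A(x)}}(x-\nabla f(x)/L)-x\big|\ge\delta\quad\text{for all }x\in\mathcal L\text{ with }A(x)\ne A_*.$$

For linear constraints, $\varrho(x)$ is the norm of the projection of $-\nabla f(x)$ onto the tangent cone. The margin $\delta$ is thus a global version of the modulus of identifiability of [11]. Since $X$ and $X_{A(x)}$ coincide near $x$, the function $\varrho$ vanishes at solutions. The geometric hypotheses of [7], imposed at all solutions, guarantee a positive margin.

**Lemma 7** *Assume (AS.A) and (AS.B). Suppose that, at every solution, the gradients of the active constraints are linearly independent and their multipliers are positive. Then (AS.F) holds for some $A_*$ and $\delta$.*

**Proof.** Consider points $y_j\in\mathcal L$ with $y_j\to\bar y$, $A(y_j)=J$ and $\varrho(y_j)\to0$. By continuity, $\bar y$ minimizes $f$ on $X_J\supseteq X$. It is therefore a solution, $J\subseteq A(\bar y)$, and $\bar y$ has multipliers supported on $J$. These are unique and positive, so $J=A(\bar y)$.

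Applied to sequences of solutions, this shows that $A(\cdot)$ is locally constant on the convex set of solutions. It thus has a constant value $A_*$ there. If no $\delta$ existed, compactness of $\mathcal L$ would provide a sequence as above with $J\ne A_*$, which is impossible. □

### 4.2 The identification time

**Lemma 8** *Assume (AS.A)–(AS.F). If $A(x_{k+1})\ne A_*$, then $\sqrt{\phi_k}\ge\frac\mu8\min[\delta,\bar t]$.*

**Proof.** Let $J=A(x_{k+1})$ and $d=P_{X_J}(Y(x_k))-x_k$. Then $-\langle g_k,d\rangle\ge|d|^2$, and $x_k+d\in X_{A(x_k^C)}$. By (AS.E), the proof of Lemma 3 applies to this $d$ with $\gamma=\ell=|d|$. Hence
$$\min[|d|,\bar t]\le\frac2\mu\sqrt{\zeta_k}\le\frac2\mu\sqrt{\phi_k}.$$
Using (3.2) at $x_k$ and $x_{k+1}$ gives $|s_k|\le2\sqrt{2\phi_k}$. Since $P_{X_J}\circ Y$ is nonexpansive, $\delta\le\varrho(x_{k+1})\le|d|+2|s_k|$. Therefore $\min[\delta,\bar t]\le(2/\mu+4\sqrt2)\sqrt{\phi_k}\le(8/\mu)\sqrt{\phi_k}$. □

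**Theorem 9** *Assume (AS.A)–(AS.F), and let $R=\max[1,LD/\delta]$. There is a constant $c_2$, depending only on $\mu$ and $D/\bar t$, such that every run of Algorithm 1 satisfies*
$$A(x_k)=A_*\quad\text{for all }k\ge c_2R^{2/(1+\mu)}. \tag{4.1}$$
*Moreover, $A(x_k)\ne A_*$ for at most $c_2R$ indices $k$.*

**Proof.** By Lemma 8, $A(x_{k+1})\ne A_*$ implies $\phi_k\ge cD^2/R^2$, where $c=(\mu/8)^2\min[1,\bar t/D]^2$. Theorem 6 then gives (4.1). Each such iteration reduces $f$ by at least $\theta cD^2/R^2$. By (3.14), at most $2R/(\theta^2c)$ of them have $k\ge R$. □

## 5 Examples attaining the bounds

The construction is suggested by the function $re^{\kappa u}$ of the polar coordinates $(r,u)$. One can descend it along a logarithmic spiral, at a fixed angle to the negative gradient, while the gradient grows without bound. This function is locally convex but is not single-valued on the plane. We remove that obstacle by replacing the unit circle with a curve in a higher dimension.

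### 5.1 A curve on the sphere

For an integer $M\ge1$, let $U(u)\in\mathbf R^{M+1}$ be the classical Veronese curve, with components
$$U_i(u)=\binom Mi^{1/2}\cos^{M-i}\!\Big(\frac u{\sqrt M}\Big)\sin^{i}\!\Big(\frac u{\sqrt M}\Big),\qquad i=0,\dots,M.$$

**Lemma 10** *The vectors $U(u)$ and $U'(u)$ are orthonormal, and $|U''(u)|^2\le3$. If $\kappa>0$ and $|v-u|\le\sqrt M$, then*
$$\langle U(u)+\kappa U'(u),U(v)\rangle\le e^{\kappa(v-u)}. \tag{5.1}$$

**Proof.** With $\vartheta=(v-u)/\sqrt M$, the binomial theorem gives $\langle U(u),U(v)\rangle=\cos^M\vartheta$. Differentiating at $v=u$ gives the orthonormality and $|U''|^2=3-2/M$. The left-hand side of (5.1) equals
$$\cos^M\vartheta+\kappa\sqrt M\sin\vartheta\cos^{M-1}\vartheta=\cos^M\vartheta\,(1+\kappa\sqrt M\tan\vartheta).$$
For $\vartheta\ge0$, the first form is at most $1+\kappa(v-u)$. For $\vartheta<0$, the second is at most $\max[0,1+\kappa(v-u)]$, because $\tan\vartheta\le\vartheta$. Both bounds imply (5.1). □

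### 5.2 A descent path with growing gradients

We sample the spiral and fit a smooth convex function to the samples, in the spirit of the interpolation technique of [19].

**Lemma 11** *Let $\mu\in(0,1)$ and $\eta>0$ be arbitrary, and put $a=(1-\mu)/2$. There is an integer $j_0$ with the following property. For every sufficiently large integer $J$, and $M=\lceil\log^2J\rceil$, there are points $v_J,\dots,v_{j_0}\in\mathbf R^{M+1}$ and a convex function $F$, with minimum value zero and a $\frac12$-Lipschitz gradient, such that $b_j=\nabla F(v_j)$ and $d_j=v_{j-1}-v_j$ satisfy:*

1. *for $j_0<j\le J$,*
$$-\langle b_j,d_j\rangle-\tfrac12|d_j|^2\ge\tfrac12\mu^2|b_j|^2\quad\text{and}\quad\Big|\frac{|d_j|^2}{-\langle b_j,d_j\rangle}-1\Big|\le\eta; \tag{5.2}$$
2. *$|b_j|=C_J\,j^{-a}$, where $C_JJ^{1-a}$ tends to a positive limit as $J\to\infty$;*
3. *$F(v_J)\le2|b_J|$, and $F(v)\le1$ implies $|v|\le4$.*

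**Proof.** Let $\kappa=\sqrt{(1-\mu)/(1+\mu)}$, so that $\kappa^2=a/(1-a)$. For a shift $\omega\ge2$, to be chosen, and $j>\omega$, define
$$u_j=-\frac a\kappa\log j,\qquad r_j=\frac\mu{1-a}(j-\omega)^{1-a},$$
$$y_j=\frac{r_j}{r_J}U(u_j),\qquad b_j=\frac{j^{-a}}{r_J}\big(U(u_j)+\kappa U'(u_j)\big),\qquad v_j=y_j+2b_j.$$
The second statement holds with $C_J=\sqrt{1+\kappa^2}/r_J$.

We now prove the first. Let $j\ge\omega^2$, so that $\omega^2/j^2\le1/j$. The constants in the $O$ terms below depend only on $\mu$, and not on $\omega$, $M$ or $J$. Taylor's formula gives
$$u_{j-1}-u_j=\frac a{\kappa j}\big(1+O(1/j)\big),\qquad r_j-r_{j-1}=\mu j^{-a}\Big(1+\frac{a\omega}j+O(1/j)\Big),$$
$$r_{j-1}=\frac{\mu j^{1-a}}{1-a}\Big(1-\frac{(1-a)\omega}j+O(1/j)\Big).$$
The bound on $U''$ gives $|b_{j-1}-b_j|=O(|b_j|/j)$. With $U$ and $U'$ evaluated at $u_j$, we obtain
$$r_Jj^ad_j=-\mu\Big(1+\frac{a\omega}j\Big)U+\mu\kappa\Big(1-\frac{(1-a)\omega}j\Big)U'+O(1/j). \tag{5.3}$$
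Since $\kappa^2(1+\mu)=1-\mu$, it follows that
$$\begin{aligned}(r_Jj^a)^2|b_j+d_j|^2&=\Big(1-\mu-\frac{\mu a\omega}j\Big)^2+\kappa^2\Big(1+\mu-\frac{\mu(1-a)\omega}j\Big)^2+O(1/j)\\&=2(1-\mu)-\frac{2\mu(1-\mu)\omega}j+O(1/j).\end{aligned}$$
We fix $\omega$ so large that the last expression is at most $2(1-\mu)=(1-\mu^2)(1+\kappa^2)$. Then
$$|b_j+d_j|^2\le(1-\mu^2)|b_j|^2, \tag{5.4}$$
which is the first inequality in (5.2). By (5.3), the quotient in the second tends to $\mu(1+\kappa^2)/(1-\kappa^2)=1$ as $j\to\infty$, uniformly in $J$. We choose $j_0\ge\omega^2$ accordingly.

It remains to construct $F$. For $j_0\le i,j\le J$, we have $|u_i-u_j|\le\sqrt M$, because $a/\kappa\le1$. Since $j^{-a}=e^{\kappa u_j}$, Lemma 10 gives $\langle b_i,y_j\rangle\le\langle b_j,y_j\rangle$. Define
$$\Phi(y)=\max\Big[0,\ |y|-1,\ \max_{j_0\le i\le J}\langle b_i,y\rangle\Big],\qquad F(v)=\min_y\big[\Phi(y)+\tfrac14|v-y|^2\big].$$
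As $|y_j|\le1$ and $\langle b_j,y_j\rangle>0$, the vector $b_j$ is a subgradient of $\Phi$ at $y_j$. The envelope $F$ is convex with a $\frac12$-Lipschitz gradient, and $\nabla F(y_j+2b_j)=b_j$. Its minimum value is $F(0)=0$.

Finally, $F(v_J)\le|b_J|+|b_J|^2\le2|b_J|$ for large $J$. If $F(v)\le1$, the minimizing $y$ satisfies $|y|\le2$ and $|v-y|\le2$. □

### 5.3 Late loss of the active set

We now add one constraint, whose multiplier estimate changes sign late in the run.

**Theorem 12** *Fix any admissible constants in Algorithm 1, any $\sigma\ge1$ and any $\Delta_0>0$, and let $\mu$ be given by (2.8). There is a $c_3>0$ such that, for every sufficiently small $\delta>0$, there are a problem and a run of Algorithm 1 with the following properties.*

1. *The problem has one bound constraint and $O(\log^2(1/\delta))$ variables.*
2. *(AS.A)–(AS.F) hold with $L=1$, $D=11$ and this $\delta$, and the multiplier is positive at every solution.*
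3. *For some $N\ge c_3\,\delta^{-2/(1+\mu)}$,*
$$A(x_0)=\dots=A(x_N)=A_*\ne A(x_{N+1})\quad\text{and}\quad\chi_N=\alpha_N(1)\ge2\delta.$$

*The orders in (3.13) and (4.1) are therefore attained.*

**Proof.** Apply Lemma 11 with $\eta=1$ and with the largest $J$ for which $|b_{j_0}|>2\delta$. As $\delta\to0$, its second statement shows that $J\delta^{2/(1+\mu)}$ tends to a positive limit. It also gives $|b_j|=O(\delta)$ for all $j$, and
$$|b_j|=O(1/J)=o(\delta)\quad\text{for }j\ge J/2. \tag{5.5}$$
With $w=-b_{j_0}/|b_{j_0}|$, consider the problem
$$\min\ f(v,\xi)=F(v+\xi w)+2\delta\xi\quad\text{subject to}\quad\xi\ge0,$$
and the starting point $x_0=(v_J,0)$.

We first check the assumptions on the problem. The map $(v,\xi)\mapsto v+\xi w$ has norm $\sqrt2$, so (AS.A) holds with $L=1$. We have $f_*=0$ and, by (5.5), $f(x_0)\le2\delta\le1$. Points of $\mathcal L$ thus satisfy $0\le\xi\le1$ and $|v|\le5$, which gives (AS.B).

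Writing $b=\nabla F(v+\xi w)$, we have $\nabla f=(b,\ 2\delta+\langle b,w\rangle)$. At every solution $\xi=0$ and $b=0$, so the multiplier is $2\delta$. If $\xi>0$, then
$$\varrho^2=|b|^2+(2\delta+\langle b,w\rangle)^2\ge2\delta^2.$$
Hence (AS.F) holds, with $A_*$ consisting of the single constraint.

Let $\bar\jmath$ be the largest $j$ for which $2\delta+\langle b_j,w\rangle<0$. It exists because $j_0$ qualifies, and $\bar\jmath<J/2$ by (5.5). Set $N=J-\bar\jmath>J/2$ and $x_k=(v_{J-k},0)$ for $0\le k\le N$. We show that these points are admissible iterates, with $\Delta_k=\Delta_0$. All steps used below have length $O(\delta)$, so the trust region bounds hold for small $\delta$.

Fix $k<N$ and write $b=b_{J-k}$. Let $e$ be a unit vector in the hyperplane $\xi=0$ such that $-\langle g_k,e\rangle=c|b|$, where $\mu_3/\sigma\le c\le1$. Let the unit ball of $\|\cdot\|_{(k)}$ be the convex hull of the Euclidean unit ball and $\pm\sigma e$. This norm satisfies (AS.C), and it is the Euclidean norm if $\sigma=1$. The last component of $g_k$ is nonnegative, so
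$$\alpha_k(t)\le t|b|\max[1,\sigma c].$$
For $s_k^C=\ell e$ with $\ell>0$, and $t_k=\|s_k^C\|_{(k)}=\ell/\sigma$, we therefore have
$$-\langle g_k,s_k^C\rangle=\sigma c\,t_k|b|\ge\mu_3\alpha_k(t_k). \tag{5.6}$$
The constraint is active at both $x_k^C$ and $x_{k+1}$, so (2.2) and (AS.E) hold.

Now take $c=\mu_3/\sigma$ and $\ell=2(1-\lambda)c|b|$, where $\lambda\in\{\mu_1,\mu_2\}$ minimizes $\lambda(1-\lambda)$. Then $\lambda_k=\lambda$, which gives (2.3) and (2.4). Moreover,
$$\mu_4[m_k(x_k)-m_k(x_k^C)]=2\mu_4\lambda(1-\lambda)c^2|b|^2=\tfrac12\mu^2|b|^2.$$
By (5.2), the step $s_k=(d_{J-k},0)$ satisfies (2.5).

At iteration $N$, the last component of $g_N$ is negative. We use the Euclidean norm, the step $s_N=s_N^C=-2(1-\lambda)g_N$ and $t_N=|s_N|$. This step solves the linearized problem exactly, even without the constraint, and $\lambda_N=\lambda$. It is thus admissible and satisfies (AS.E), and it leads to a point with $\xi>0$. Finally, $\chi_N=\alpha_N(1)=|g_N|\ge|b_{\bar\jmath}|>2\delta$. The run may be continued with exact Euclidean projections, which satisfy (AS.E). □

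This run uses the freedom of Step 2. The phenomenon persists when every step is the Cauchy step.

**Corollary 13** *Suppose that $\mu_1<\frac12<\mu_2$ and $\mu_3<\sigma$. Then properties 1–3 of Theorem 12, with $\mu$ replaced by $\mu_3/\sigma$, hold for a run in which $s_k=s_k^C$ for all $k$.*

**Proof.** Repeat the construction, using $\mu_3/\sigma$ for $\mu$ and $\eta=\min[1-2\mu_1,2\mu_2-1]$ in Lemma 11. For $k<N$, take $s_k^C=s_k=(d_{J-k},0)$. The first inequality in (5.2) and the arithmetic-geometric mean inequality show that $e=s_k/|s_k|$ has $c\ge\mu_3/\sigma$. Thus (5.6) applies. The second inequality gives $|\lambda_k-\frac12|\le\eta/2$, and hence (2.3) and (2.4). □

## 6 Discussion and extensions

### 6.1 The size of the exponent

The values $\mu_1=0.1$, $\mu_2=0.9$ and $\mu_4=1$ suggested in [7] give $\mu=0.6\,\mu_3/\sigma$. In the Euclidean norm, the worst-case identification time is then of order $\delta^{-5/4}$ for $\mu_3=1$ and $\delta^{-20/13}$ for $\mu_3=\frac12$. The exponent tends to two as the projections become cruder or the norms more distorted. If $\mu_4=1$ and $\mu_1,\mu_2\to\frac12$, the exponent in Theorem 9 tends to that in Corollary 13.

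### 6.2 Other measures of inexactness

In [2] and [10], a step is required to achieve a fixed fraction of the best model decrease, which we write as
$$x_{k+1}\in X\quad\text{and}\quad\zeta_k\ge\mu^2\phi_k. \tag{6.1}$$
If $X=\mathbf R^n$ and $\tau=\sqrt{1-\mu^2}$, this is equivalent to
$$x_{k+1}=x_k-\tilde g_k/L\quad\text{with}\quad|\tilde g_k-\nabla f(x_k)|\le\tau|\nabla f(x_k)|. \tag{6.2}$$
This is a relative error condition of the kind studied in [6] and [8].

**Corollary 14** *Let $\mu\in(0,1)$, and assume (AS.A), (AS.B) and (AS.D). Every sequence satisfying (6.1) has $\chi_k\le c_4LDk^{-(1+\mu)/2}$ for $k\ge1$. Conversely, for every sufficiently large $N$, there are an unconstrained problem satisfying these assumptions and a sequence satisfying (6.2) with $|\nabla f(x_N)|\ge c_5LDN^{-(1+\mu)/2}$. The positive constants $c_4$ and $c_5$ depend only on $\mu$.*

**Proof.** By Lemma 2, (6.1) implies (3.5) for all $j$, with $\theta=\mu^2$. The proof of Theorem 6 then applies with no condition involving $\bar t$. For the converse, take $f=F$, $J=N+j_0$ and $x_k=v_{J-k}$ in Lemma 11, with $L=1$ and $D=8$, and use (5.4). □

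### 6.3 Other models

Suppose that quadratic models are used whose Hessians satisfy $LI\preceq H_k\preceq\Lambda LI$. All iterations are still successful, and the decrease in the model of (AS.D) is at least the decrease in the model actually used. In Lemma 3, the identity for $|s_k^C|^2$ becomes $\Lambda|s_k^C|^2\ge2(1-\lambda_k)Q$. Theorems 6 and 9 thus hold with $\mu/\sqrt\Lambda$ in place of $\mu$, while Theorem 12 applies unchanged. The exponent of the identification time remains strictly between one and two, but we do not determine it for $\Lambda>1$.

## 7 Conclusions and perspectives

For convex objectives and models with Hessian $LI$, we have found the exact worst-case orders in the convergence and identification theorems of [7]. A fixed relative accuracy preserves the $O(1/k)$ bound on the objective and the $O(1/\delta)$ bound on the number of iterates with a wrong active set. It changes the exponent of the time at which the last such iterate can occur.

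The dimension of our examples grows slowly with $1/\delta$, and their norms vary with the iteration when $\sigma>1$. The exponents in a fixed dimension, and those for exact subproblems in one fixed polyhedral norm, are not settled here.
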